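# Covariate Adjustment over an Arbitrary Working Class: Near-Minimax Error Bounds under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubin and van der Laan (2008) showed that a covariate-adjusted estimator of the intention-to-treat parameter is asymptotically Gaussian if the fitted adjustment converges and stays in a Donsker class. We give a finite-sample theory that needs neither condition. The working class may be unbounded, nonconvex and infinite-dimensional, and we assume only that one of its members gives adjusted variance at most $\sigma^2$. With probability $1-\delta$, our estimator has error of order $\sigma\sqrt{(\log(1/\delta)+D)/n}$, where $D$ is an effective dimension computed from the shattering numbers of the class. For every convex class this is minimax, up to logarithmic factors in the term $D$ alone. If $D=o(\log(1/\delta))$ and the squared residuals are uniformly integrable, a refinement attains the Gaussian constant of the best member of the class.

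## 1 The Estimation Problem

A trial enrolls $n$ subjects, records a covariate $W_i$ for each, and treats $m$ of them chosen uniformly at random. Let $\Delta_i$ indicate treatment. Subject $i$ has counterfactual outcomes $Y_{T,i}$ and $Y_{C,i}$, of which we see $Y_i=\Delta_iY_{T,i}+(1-\Delta_i)Y_{C,i}$. The target is
$$\mu=E[Y_T]-E[Y_C].$$

The triples $(W_i,Y_{T,i},Y_{C,i})$ are i.i.d. from a law $P$ with integrable outcomes, and are independent of the assignment. The treated fraction $\pi=m/n$ lies in $[\pi_0,1-\pi_0]$ for a fixed $\pi_0>0$. The letters $c$ and $C$ denote positive constants that depend only on $\pi_0$ and may change from line to line.

## 2 Covariate Adjustment at a Given Confidence

For a fixed function $Q$, the difference between the arm means of $Y-Q(W)$ is unbiased for $\mu$. Its variance is $\sigma^2(Q)/n$, where
$$\sigma^2(Q)=\frac{\mathrm{Var}(Y_T-Q(W))}{\pi}+\frac{\mathrm{Var}(Y_C-Q(W))}{1-\pi}. \tag{1}$$
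Lemma 2 of Rubin and van der Laan (2008) gives a Gaussian limit with variance $\sigma^2(Q_0)$ when $Q$ is replaced by a fit that lies in a Donsker class and converges in $L^2$ to $Q_0$. Their method of empirical efficiency maximization aims the fit at the minimizer of (1) over a working class $\mathcal Q$.

With $L=\log(1/\delta)$, this limit suggests an error of about $\sigma(Q_0)\sqrt{2L/n}$ at confidence $1-\delta$. It guarantees no such bound. Even the unadjusted estimator can have error of order $\sigma/\sqrt{n\delta}$ under finite variance (Catoni, 2012), and the limit does not show the cost of searching $\mathcal Q$.

Let $\mathcal Q$ be any class of measurable functions that is closed under adding constants. For measurability only, we suppose it has a countable subclass of which every member is a pointwise sequential limit. Define the model
$$\mathcal P(\mathcal Q,\sigma)=\{P:\ \sigma(Q)\le\sigma\text{ for some }Q\in\mathcal Q\}.$$
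The working model need not be correct, and the outcomes themselves need not have a variance. Let $r_n(\mathcal Q,\sigma,\delta)$ be the infimum of those $r$ for which some possibly randomized estimator satisfies $P(|\hat\mu-\mu|>r)\le\delta$ throughout this model. Our aim is to determine $r_n$.

## 3 How Large is a Working Class?

Points $w_1,\dots,w_j$ are *$\gamma$-shattered* (Kearns and Schapire, 1994) if there are levels $t_1,\dots,t_j$ with the following property. For every $S\subset\{1,\dots,j\}$, some $Q\in\mathcal Q$ has $Q(w_i)\ge t_i+\gamma$ for $i\in S$ and $Q(w_i)\le t_i-\gamma$ for $i\notin S$.

Let $\gamma_j\in[0,\infty]$ be the supremum of the $\gamma>0$ for which some $j$ points are $\gamma$-shattered, or zero if there is no such $\gamma$. These numbers decrease from $\gamma_1=\infty$ to a limit $\gamma_\infty$. Put
$$d(\gamma)=\#\{j\le n:\gamma_j\ge\gamma\},\qquad D(T)=\sum_{j=1}^n\min\Big\{1,\frac{\gamma_j^2}{T^2}\Big\}.$$
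The *effective dimension* of our problem is
$$D=D\big(\sigma\sqrt{n/L}\big)=\sum_{j=1}^n\min\Big\{1,\frac{\gamma_j^2L}{n\sigma^2}\Big\}. \tag{2}$$
A degree of freedom counts as a whole parameter only when it can move $Q$ by $\sigma\sqrt{n/L}$. Smaller ones count fractionally.

The next two lemmas turn these quantities into predictions. The first is deterministic. Proofs of all results are in the appendix.

**Lemma 1.** *Fix $\gamma>0$ and covariate values $w_1,\dots,w_N$ with $N\le n$. There are maps $p_i:\mathbb R^{N-1}\to\mathbb R$ such that, for all $y\in\mathbb R^N$ and $Q\in\mathcal Q$,*
$$\#\{i:|p_i(y_{-i})-y_i|>4\gamma\}\le132\,\big(d(\gamma)+\#\{i:|y_i-Q(w_i)|\ge\gamma\}\big).$$
*Here $y_{-i}$ is $y$ with coordinate $i$ removed.*

**Lemma 2.** *Fix $T>0$ and $2\le N\le n$. There is a rule that builds a function $\hat Q$ from $N$ i.i.d. copies of an arbitrary pair $(W,Y)$ and has the following property. For $Q\in\mathcal Q$, write $R=Y-Q(W)$ and $G=Q(W)-\hat Q(W)$ for a fresh pair. For each $Q\in\mathcal Q$ and $x\ge1$, with probability at least $1-e^{-x}$ over the training sample,*
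$$E\big[\min(G^2,T^2)1\{|G|>40M\}\big]\le C\Big\{E\big[R^21\{|R|\ge M\}\big]+\frac{T^2(D(T)+x)}{N}\Big\} \tag{3}$$
*for all $M\in[0,T]$.*

The truncation in (3) cannot be removed. An unbounded class can be arbitrarily large at a covariate value that the training sample missed.

## 4 The Estimator

Let $\psi_T(y)=\max(-T,\min(y,T))$ and take $T=\sigma\sqrt{n/L}$. Apply Lemma 2 to half of the controls to obtain $\hat Q$, and let $\mathcal C$ index the other controls. Define $\hat\mu$ as the zero of smallest absolute value of the continuous nonincreasing function
$$F_n(t)=\frac1m\sum_{\Delta_i=1}\psi_T\big(Y_i-\hat Q(W_i)-t\big)-\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\psi_T\big(Y_i-\hat Q(W_i)\big).$$

**Theorem 1.** *Let $\sigma>0$, $\delta\le1/e$ and $L+D\le cn$. For every $P\in\mathcal P(\mathcal Q,\sigma)$, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|\le C\sigma\sqrt{\frac{L+D}{n}}. \tag{4}$$

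The fit may be wrong by any amount on a set of probability about $(L+D)/n$. Randomization gives this error the same law in both arms. The bias from clipping is then at most of order $\sigma$ times the square root of that probability.

### 4.1 Continuous Outcome

If $\mathcal Q$ has pseudo-dimension $d$, then $\gamma_j=0$ for $j>d$, and (4) is at most $C\sigma\sqrt{(L+d)/n}$. This covers affine functions of $p$ covariates, with $d=p+1$, and nonlinear parametric classes of finite pseudo-dimension. No factor of $\log n$ appears, and no condition is placed on the design.

Now let $\mathcal Q$ consist of the functions on $[0,1]^p$ with $|Q(w)-Q(w')|\le\|w-w'\|^s$, where $0<s\le1$ and $2s<p$. Under uniform covariates this class is not Donsker. Among any $j\ge2$ points, two are within distance $O(j^{-1/p})$, so $\gamma_j=O(j^{-s/p})$. The right side of (4) is then $O\big((\sigma+n^{-s/p})\sqrt{L/n}\big)$.

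### 4.2 Binary Outcome

For binary responses Rubin and van der Laan use the class of functions $b+\{1+\exp(-\alpha-\beta^\top w)\}^{-1}$, and they leave open how to make the fit converge. Theorem 1 does not need convergence.

Suppose this class $\gamma$-shatters $j\ge2$ points. Comparing the points in pairs gives $\gamma\le1/2$ and $\max t_i-\min t_i\le1$. The shifts $b$ used by nonconstant patterns therefore lie in an interval of length 2. Rounding them to multiples of $\gamma$ and applying Sauer's lemma gives
$$2^j-2\le(2/\gamma+2)\{ej/(p+1)\}^{p+1}\qquad(j\ge p+1).$$
Hence $\gamma_j\le C2^{-j/2}$ for $j\ge Cp$, and $\sum_{j\ge2}\gamma_j^2\le Cp$. The bound (4) becomes $C(\sigma+\sqrt{p/n})\sqrt{L/n}$, with no restriction on $\beta$.

## 5 Can Any Estimator Do Better?

The next result applies to each convex class individually.

**Theorem 2.** *Let $\mathcal Q$ be convex, $\sigma>0$, $\delta\le c$ and $L\le cn$. Then*
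$$r_n(\mathcal Q,\sigma,\delta)\ge c\Big\{(\sigma+\gamma_\infty)\sqrt{\frac Ln}+\frac{\sigma}{(\log n)^{5/2}}\sqrt{\frac Dn}\Big\}.$$
*For the affine functions on $\mathbb R^p$ with $1\le p<n$, the factor $(\log n)^{5/2}$ can be omitted.*

The last statement shows that (4) cannot be improved as a function of $L$ and $D$.

For a fixed convex class, the two theorems eventually agree up to constants. Fix $\sigma$, and let $L\to\infty$ with $L=o(n)$. Since $D\le j+L\gamma_j^2/\sigma^2$ for every $j$, for all large $n$ we have
$$c(\sigma+\gamma_\infty)\sqrt{L/n}\ \le\ r_n(\mathcal Q,\sigma,\delta)\ \le\ C(\sigma+\gamma_\infty)\sqrt{L/n}.$$
A convex class therefore permits the oracle error $\sigma\sqrt{L/n}$, with one constant for all $\sigma$, **if and only if** $\gamma_j\to0$. For guarantees that are uniform over distributions, this condition takes the place of the Donsker assumption.

## 6 Recovering the Gaussian Constant

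Efficiency maximization concerns constants, and (4) does not specify one. The exact constant is recovered when the class is small relative to $L$. Call $Y_T-Q(W)$ and $Y_C-Q(W)$, each centered at its mean, the *residuals* of $Q$.

**Theorem 3.** *Fix $\sigma,\epsilon>0$. Let $\mathcal Q$ and $\delta$ vary with $n$ so that $D=o(L)$ and $L=o(n)$. There are estimators $\hat\mu^\star$ with the following property. Take any sequence of laws $P$ and functions $Q\in\mathcal Q$ with $\sigma(Q)\le\sigma$ and with uniformly integrable squared residuals. For all large $n$,*
$$P\Big(|\hat\mu^\star-\mu|>(\sigma(Q)+\epsilon)\sqrt{2L/n}\Big)\le\delta.$$

Here $\sigma$ is only a crude bound, and the error is governed by $\sigma(Q)$. For fixed $P$ and $Q$, uniform integrability is just finite variance. Thus, for a fixed class with $\gamma_j\to0$, the Gaussian error suggested in Section 2 is attainable whenever $L\to\infty$ and $L=o(n)$. The minimizer of (1) need not exist or be unique. The Gaussian location model shows that the factor $\sqrt2$ cannot be lowered.

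## 7 Relationship to Earlier Methods

### 7.1 Covariate Adjustment

Cross-fitting removes the Donsker condition from limit theorems (Wager et al., 2016; Chernozhukov et al., 2018), and martingale constructions weaken the conditions on the fit further (Li and Zhao, 2026). Finite-sample results include Song (2025) for design-based linear adjustment and Sandoval et al. (2026) for bounded outcomes.

The closest work is Mou, Wainwright and Bartlett (2022). They bound mean squared error through the efficient variance and the $L^2$ error of a fit, and they control the latter for convex compact classes under a small-ball condition. They also use the fat-shattering dimension in a lower bound for sample sizes below that dimension. Over $\mathcal P(\mathcal Q,\sigma)$, the worst-case $L^2$ error of any fit is infinite even for one linear covariate, so that route cannot give (4).

### 7.2 Heavy-Tailed Estimation

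Catoni (2012) and Lee and Valiant (2022) attain the constant $\sqrt2$ for a single mean under finite variance. That setting corresponds to knowing $Q$ in advance. Lugosi and Mendelson (2024) obtain direction-dependent accuracy for vector means under a moment-equivalence assumption. Our estimating equation uses Huber's (1964) score.

### 7.3 Prediction and Lower Bounds

Lemma 1 builds on the one-inclusion method of Haussler, Littlestone and Warmuth (1994), its multiclass form (Rubinstein, Bartlett and Rubinstein, 2009), and its forms with a margin (Bartlett and Long, 1998; Alon et al., 2021). The spanning argument in its proof follows Smolensky (1997), and the passage from a spanning set to a density bound follows Pabbaraju (2026). The forward and backward martingales in Lemma 2 are an idea of Aden-Ali et al. (2023). We combine these tools across scales to handle unbounded classes and heavy-tailed, misspecified outcomes without logarithmic loss.

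The proof of Theorem 2 uses Poisson moment matching, as in Wu and Yang (2016). Zeng et al. (2024) applied that technique to treatment effects with discrete covariates.

## 8 Inference

When a valid $\sigma$ is known, (4) is a confidence interval. Lepski's (1990) intersection device removes the need to know $\sigma$ for point estimation. It also lets the analyst keep a preferred estimator.

**Corollary 1.** *Fix a guess $\sigma_0>0$, a level $\delta\le1/e$ and any estimator $\tilde\mu$. For $k=0,1,\dots$, let $a_k$ be the right side of (4) at scale $2^k\sigma_0$ and level $\delta/\{2(k+1)^2\}$. Set $a_k=\infty$ if the size condition of Theorem 1 fails. There is a single estimator $\check\mu$ such that*
$$P(|\check\mu-\mu|>3a_k)\le\delta\quad\text{for every }k\text{ and every }P\in\mathcal P(\mathcal Q,2^k\sigma_0).$$
*If $P\in\mathcal P(\mathcal Q,\sigma_0)$, $\delta\to0$ and $\tilde\mu-\mu=O_P(n^{-1/2})$, then $P(\check\mu=\tilde\mu)\to1$.*

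Take $\tilde\mu$ to be the estimator of Rubin and van der Laan. Under their hypotheses and a valid $\sigma_0$, the estimator $\check\mu$ then has their Gaussian limit as well as our finite-sample bound. The same holds for an efficient cross-fitted $\tilde\mu$.

## 9 Discussion

The cost of competing with the best member of a working class is described by the effective dimension (2). It depends on the confidence level and the residual variance as well as on the class.

Three limitations remain. The lower bound assumes convexity, and in general it differs from the upper bound by $(\log n)^{5/2}$ in the term involving $D$. We have not evaluated the constant in (4). Finally, Lemma 1 rests on a matching argument, so our results establish what is statistically attainable and do not supply an efficient algorithm.

## Appendix: Proofs

**Remark on proofs.** We condition on the assignment, so the arms are independent i.i.d. samples with a common covariate law. Given $Q$ with $\sigma(Q)\le\sigma$, shift it so that $R_C=Y_C-Q(W)$ has mean zero. Then $R_T=Y_T-\mu-Q(W)$ also has mean zero, and $ER_T^2,ER_C^2\le\sigma^2$.

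**Proof of Lemma 1.**

*Step 1: integer vectors.* Say that $A\subset\mathbb Z^k$ shatters a set $J$ of coordinates if, for some integers $t_i$, all patterns $(1\{z_i\ge t_i\})_{i\in J}$ occur in $A$. Suppose $A$ shatters no set of more than $v$ coordinates. We claim there are guesses $g_i(z_{-i})$ that are wrong for at most $v$ indices $i$, for each $z\in A$. We may assume $v<k$.

Let $B\subset A$ be finite. The real functions on $B$ are spanned by the monomials $\prod_{i\in J}1\{z_i\ge t_i\}$. If $|J|>v$, some pattern on $J$ is absent. Expanding its indicator, which vanishes on $B$, expresses the monomial through monomials on smaller sets. So there is a basis of $|B|$ monomials, each involving at most $v$ coordinates.

Let $B_{-i}=\{z_{-i}:z\in B\}$. The basis elements not involving $i$ are linearly independent functions on $B_{-i}$, so there are at most $|B_{-i}|$ of them. Summing over $i$ gives
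$$\sum_{i}|B_{-i}|\ge(k-v)|B|.$$
Call the $k$ pairs $(i,z_{-i})$ the lines through $z$. The display is Hall's condition for $k-v$ copies of each $z$. The marriage theorem holds for infinite families of finite sets, by compactness. It assigns $k-v$ lines through $z$ to each $z\in A$, with no line assigned twice. On a line assigned to $z$, guess $z_i$, and on an unassigned line guess zero. This proves the claim. We take the lexicographically first valid assignment, which is a measurable function of the indicators $1\{z\in A\}$.

*Step 2: cells and gaps.* Fix an offset $a\in\{0,4\gamma,8\gamma\}$. Call $[a+12\gamma z,\ a+12\gamma z+8\gamma)$ the cell with index $z\in\mathbb Z$. Adjacent cells are separated by gaps of length $4\gamma$. Let
$$b(y)=\min_{Q\in\mathcal Q}\#\{i:|y_i-Q(w_i)|\ge\gamma\}.$$
For $I\subset\{1,\dots,N\}$ and an integer $b$, consider all $y$ with $b(y)\le b$ whose coordinates in $I$ lie in cells. Let $A(I,b)\subset\mathbb Z^I$ be the set of their cell indices. Both $b(y)$ and $A(I,b)$ are determined by the countable subclass of $\mathcal Q$.

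Put $s=d(\gamma)+b$, and suppose $A(I,b)$ shatters a set $J$ of size $j\ge s$. Each pattern comes from a pair $(y,Q)$ with $|y_i-Q(w_i)|<\gamma$ on $J\setminus E$, for some $E\subset J$ with $|E|\le b$. For $i\in J\setminus E$, the value $Q(w_i)$ lies on the same side as $y_i$ of the midpoint of the gap below cell $t_i$, and at distance at least $\gamma$ from it.

For fixed $E$, the patterns on $J\setminus E$ therefore form a binary class of VC dimension at most $d(\gamma)$. Counting the sets $E$, the patterns on $E$, and the patterns off $E$ by Sauer's lemma, we get
$$2^j\le(ej/s)^s\,2^s\,(ej/s)^s.$$
This forces $j<11s$.

*Step 3: prediction.* Given $y_{-i}$, let $I$ consist of $i$ and the other coordinates that lie in cells. Let $b=1+b(y_{-i})$, where $b(y_{-i})$ is computed without coordinate $i$. Use Step 1 for $A(I,b)$ to guess the cell of $y_i$, and predict its midpoint.

Fix $y$. For all $i$ with $y_i$ in a cell, the set $I$ is the same and $b\in\{b(y),b(y)+1\}$. For both values of $b$, the cell indices of $y$ belong to $A(I,b)$. So at most $22(d(\gamma)+b(y)+1)$ of these guesses are wrong.

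Let $p_i$ be the median of the predictions from the three offsets. Every real number lies in a cell for two of the offsets. If those two guesses are right, then $|p_i-y_i|\le4\gamma$. Summing over offsets and using $d(\gamma)\ge1$ completes the proof. □

**Proof of Lemma 2.**

*Step 1: one scale.* We construct a function $f_\gamma$ such that, for each $Q$ and $x>0$, with probability at least $1-3e^{-x}$,
$$P(|f_\gamma(W)-Q(W)|>5\gamma)\le C\Big\{P(|R|\ge\gamma)+\frac{d(\gamma)+x}{N}\Big\}. \tag{5}$$

Suppose indicators $\xi_i$ are revealed one at a time, with conditional means $q_i$. Then $\exp(\sum\xi_i-2\sum q_i)$ and $\exp(\frac12\sum q_i-\sum\xi_i)$ have expectation at most one. So each of the inequalities
$$\sum\xi_i\le2\sum q_i+x,\qquad\sum q_i\le2\sum\xi_i+2x \tag{6}$$
holds with probability at least $1-e^{-x}$.

Attach independent uniform labels $V_i$ to the observations. For $N/2<i\le N$, define $h_i(w,v)$ as follows. Add a point with covariate $w$ and label $v$ to the first $i-1$ observations, sort by label, and predict the new outcome by Lemma 1. Put
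$$\xi_i=1\{|Y_i-h_i(W_i,V_i)|>4\gamma\},\qquad b=\#\{i\le N:|R_i|\ge\gamma\}.$$

Let $\mathcal G_i$ be generated by the unordered set of the first $i$ labeled observations and by the labeled observations $i+1,\dots,N$. These $\sigma$-fields increase as $i$ decreases, and $\xi_i$ is $\mathcal G_{i-1}$-measurable. Exchangeability and Lemma 1 give $E[\xi_i\mid\mathcal G_i]\le132(d(\gamma)+b)/i$.

Apply the first inequality in (6) to the indicators summed in $b$, and then to the $\xi_i$ in reverse time. Apply the second to the $\xi_i$ in forward time. With probability at least $1-3e^{-x}$,
$$\sum_{N/2<i\le N}P(|Y-h_i(W,V)|>4\gamma)\le C\{NP(|R|\ge\gamma)+d(\gamma)+x\},$$
where $(W,Y,V)$ is a fresh labeled observation.

Let $f_\gamma(w)$ be the lower median of $h_i(w,V)$ when $i$ and $V$ are uniform. If $|y-f_\gamma(w)|>4\gamma$, then at least half of these values are more than $4\gamma$ from $y$. Thus $P(|Y-f_\gamma(W)|>4\gamma)$ is at most twice the average term in the last display. Adding $P(|R|\ge\gamma)$ gives (5).

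*Step 2: all scales.* Let $s_k=2^{-k}T$ for $k\ge0$. Apply (5) with $\gamma=s_k$ and with $x+k+2$ in place of $x$. The failure probabilities sum to less than $e^{-x}$.

Define $g_0=f_{s_0}$. For $k\ge1$, let $g_k(w)$ be the point nearest $f_{s_k}(w)$ within distance $15s_k$ of $g_{k-1}(w)$. The limit $\hat Q=\lim g_k$ exists, and $|\hat Q-g_k|\le15s_k$.

Let $B_k=\{|f_{s_k}(W)-Q(W)|>5s_k\}$. If none of $B_0,\dots,B_k$ occurs, induction gives $g_k(W)=f_{s_k}(W)$, so $|G|\le20s_k$. Hence $|G|\le40s_k$ if the first of these events to occur is $B_k$ with $k\ge1$, and $G=0$ if none occurs. For $M\le T$ it follows that
$$\min(G^2,T^2)1\{|G|>40M\}\le1600\sum_{k:\,s_k\ge M}s_k^21_{B_k}.$$
Take expectations and use (5), together with the geometric sums
$$\sum_{k:\,s_k\ge M}s_k^21\{|R|\ge s_k\}\le\tfrac43R^21\{|R|\ge M\},\qquad\sum_ks_k^2d(s_k)\le\tfrac43T^2D(T),$$
and $\sum_ks_k^2(x+k+2)\le CT^2x$. This gives (3). □

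**Proof of Theorem 1.** Put $\varepsilon=\sqrt{(L+D)/n}$, so that $\sigma\le T\varepsilon$. Lemma 2 with $M=0$ and $x=L+1$ gives
$$E\min(G^2,T^2)\le CT^2\varepsilon^2$$
except with probability $\delta/e$. Condition on a training sample for which this holds.

Let $A$ be the event that one of $|G|,|R_T|,|R_C|$ exceeds $T/3$. Markov's inequality gives $P(A)\le C\varepsilon^2\le1/2$. For $|u|\le T/3$,
$$EF_n(\mu+u)=E[\psi_T(G+R_T-u)-\psi_T(G+R_C)]=E[\theta\,(R_T-R_C-u)],$$
where $0\le\theta\le1$ and $\theta=1$ off $A$. Because the residuals are centered,
$$|EF_n(\mu+u)+u|\le|u|P(A)+\sqrt{P(A)\,E[(R_T-R_C)^21_A]}. \tag{7}$$
The right side is at most $|u|/2+C\sigma\varepsilon$.

For $|u|\le\sigma$, the clipped terms in $F_n(\mu+u)$ are bounded by $T$ and have second moments at most $CT^2\varepsilon^2$. Bernstein's inequality gives, except with probability $\delta/4$,
$$|F_n(\mu+u)-EF_n(\mu+u)|\le C\big(T\varepsilon\sqrt{L/n}+TL/n\big)\le C\sigma\varepsilon.$$

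Take $u_0=C'\sigma\varepsilon$ with $C'$ large enough. Then take the constant $c$ in the theorem small enough that $u_0\le\sigma\le T/3$. With probability at least $1-\delta$ we have $F_n(\mu+u_0)<0<F_n(\mu-u_0)$. Every zero of $F_n$ then lies within $u_0$ of $\mu$. □

**Proof of Theorem 2.** It suffices to bound $r_n$ below by each term separately. The hypotheses allow us to take $n$ large.

*Step 1: two reductions.* Suppose two mixtures of data laws have Hellinger affinity $\rho=\int\sqrt{dP_+\,dP_-}$ satisfying
$$\rho\ge\tfrac12e^{-L/4}. \tag{8}$$
The error probabilities of any test between them sum to at least $\rho^2/2\ge\sqrt\delta/8>6\delta$. We will mix over laws in $\mathcal P(\mathcal Q,\sigma)$ with $\mu\ge r$ and with $\mu\le-r$, allowing exceptional events of probability $2\delta$ under each mixture. The sign of an estimator with radius below $r$ would be a test with each error at most $3\delta$. So (8) implies $r_n\ge r$.

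Next, suppose $j$ points are $\gamma$-shattered with levels $t$. For any $v\in\mathbb R^j$, the shattering function with the signs of $v$ has $\sum_iv_i(Q(w_i)-t_i)\ge\gamma\|v\|_1$. By separation, the convex hull of the shattering vectors contains $t+[-\gamma,\gamma]^j$.

We can therefore draw $Q\in\mathcal Q$ with $Q(w_i)=t_i+\gamma\zeta_i$, where the $\zeta_i$ are i.i.d. with density $f(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Since $\int\{(\sqrt f)'\}^2=5/2$, the laws of $Q(w_i)+a$ and $Q(w_i)-a$ have affinity at least
$$1-5a^2/\gamma^2. \tag{9}$$

*Step 2: the terms in $\sqrt{L/n}$.* Let $W$ be constant, $Y_C=0$ and $Y_T\sim N(\pm r,\pi\sigma^2)$. The affinity is $\exp\{-nr^2/(2\sigma^2)\}$, so $r_n\ge c\sigma\sqrt{L/n}$.

For $0<\gamma<\gamma_\infty$, let $W$ be uniform on a $\gamma$-shattered set so large that the $n$ covariates are distinct with probability at least $1/2$. Draw $Q$ as in Step 1, and set $Y_C=Q(W)$ and $Y_T=Q(W)\pm a$. Then $\sigma(Q)=0$ and $\rho\ge\frac12(1-5a^2/\gamma^2)^m$. So (8) holds for $a=c\gamma\sqrt{L/n}$. Let $\gamma$ increase to $\gamma_\infty$.

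*Step 3: a prior for the term in $D$.* Choose $j\le n$ to maximize $j\min(1,\gamma_j^2/T^2)$, where $T=\sigma\sqrt{n/L}$, and call the maximum $k$. Then $j\ge k\ge D/(1+\log n)$. With $q=\lceil\log n\rceil$, it is enough to prove
$$r_n\ge c\,\sigma q^{-2}\sqrt{k/n}. \tag{10}$$
By Step 2 we may assume $k\ge C'Lq^4$ for a large constant $C'$. Put $\gamma=\frac12\min(\gamma_j,T)$, and take $\gamma$-shattered points $w_0,\dots,w_{j-1}$.

A covariate value seen in both arms reveals its treatment effect. We choose the covariate probabilities so that this information is useless. There is a signed measure $\nu$ on $[0,1]$, of total variation one, with
$$\int e^{-x}x^l\,d\nu=0\quad(2\le l\le q),\qquad\alpha:=\int x\,d\nu\ge cq^{-2}. \tag{11}$$
To see this, let $g$ be any linear combination of $x^2,\dots,x^q$. On $[0,1]$, the function $xe^x-g(x)$ is within $2/q!$ of a polynomial of degree at most $q$ with derivative one at zero. By the Markov brothers' inequality, that polynomial has supremum norm at least $1/(2q^2)$. Hence $\sup|x-e^{-x}g(x)|\ge cq^{-2}$. The Hahn–Banach and Riesz theorems now give (11).

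For $1\le i<j$, draw $x_i$ independently from $|\nu|$, and let $s_i=(d\nu/d|\nu|)(x_i)\in\{-1,1\}$. Put $x_0=2n$, $s_0=0$ and $S=\sum_{i\ge0}x_i\in[2n,3n]$. Independently draw $Q$ as in Step 1. Under the two hypotheses, let
$$P(W=w_i)=x_i/S,\qquad Y_C=Q(w_i),\quad Y_T=Q(w_i)\pm as_i\ \text{ when }W=w_i,$$
where $a=c_1\sigma\sqrt{nk}/j$ and $c_1$ is small. Then
$$\sigma^2(Q)\le\frac{a^2j}{2n\pi}\le\sigma^2,\qquad\frac a\gamma=2c_1\sqrt{L/j}.$$
Also $\mu=\pm a\sum s_ix_i/S$. By Hoeffding's inequality, $\sum s_ix_i\ge(j-1)\alpha/2$ except with probability $\exp\{-(j-1)\alpha^2/8\}\le\delta$. Outside that event, $\mu$ has the sign of the hypothesis and the size required in (10).

*Step 4: the affinity.* Give the statistician independent Poisson numbers of treated and control subjects, with means $\pi S$ and $(1-\pi)S$. These numbers are at least $m$ and $n-m$ except with probability $2e^{-cn}\le\delta$. So an estimator for the original experiment can be run on the enlarged one.

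It suffices to observe the arm counts and outcomes at each point. Under either mixture these are independent across points. Given $x_i$, the count $N_i$ at $w_i$ is Poisson with mean $x_i$, and each subject there is treated with probability $\pi$. The data at $w_0$ have the same law under both hypotheses.

For $i\ge1$, the law of $N_i$ is also the same under both hypotheses, and there are four cases.

- If $N_i=0$, nothing is observed.
- If $N_i=1$, condition on $s_i$ and the arm. By (9) and concavity of the affinity, the affinity is at least $1-20c_1^2L/j$.
- If $2\le N_i\le q$, then (11) makes $s_i$ a fair sign given $N_i$, so the two laws coincide.
- The event $N_i>q$ has probability at most $1/q!\le1/(4n)$.

Therefore $\rho\ge\{1-20c_1^2L/j-1/(4n)\}^{j}$, which satisfies (8) for small $c_1$. This proves (10).

*Step 5: affine functions.* Here $D=p+1$. Let $W\sim N(0,I_p)$ with probability $\lambda=p/(2n)$, and let $W=0$ otherwise. Set
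$$Y_C=\beta^\top W,\qquad Y_T=\beta^\top W\pm a1\{W\ne0\},\qquad a=\sigma\sqrt{\pi/\lambda}.$$
These laws lie in the model, and $|\mu|=\sigma\sqrt{\pi p/(2n)}$.

Draw $\beta\sim N(0,\tau^2I_p)$. With probability at least $1/2$, at most $p$ of the sampled covariate vectors are nonzero, and they are then linearly independent. Their outcomes are conditionally Gaussian, with a fixed difference in means between the hypotheses and a common nonsingular covariance proportional to $\tau^2$. So $\liminf_{\tau\to\infty}\rho\ge1/2$, and (8) holds for large $\tau$. □

**Proof of Theorem 3.** Rescale so that $\sigma=1$. Since $D\ge1$, we have $L\to\infty$. Fix a small $\eta>0$, and split each arm into three parts of relative sizes $\eta$, $\eta$ and $1-2\eta$. Put $T=\eta\sqrt{n/L}$. Let $M\to\infty$ slowly, with $40M\le T$; its rate is chosen in Step 2. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but $C$ does not.

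*Step 1: a pilot fit.* On the first part, Theorem 1 supplies $\hat\mu_0$ with $u=\hat\mu_0-\mu=O(\sqrt{L/n})$. Lemma 2 at threshold $T$, applied to the controls of that part, supplies $\hat Q$. Since $D(T)\le D/\eta^2=o(L)$, uniform integrability gives
$$E\min(G^2,T^2)\le C,\qquad E[\min(G^2,T^2)1\{|G|>40M\}]\le C\eta+o(1). \tag{12}$$
We run both procedures so that their total failure probability is at most $\delta/4$, and we condition on success.

Define the new outcome $Z=\psi_T(Y-\hat\mu_0\Delta-\hat Q(W))$. Its counterfactual values are $Z_T=\psi_T(G+R_T-u)$ and $Z_C=\psi_T(G+R_C)$. The event $A$ in (7) now has probability $O(L/n)=o(1)$, so $E[(R_T^2+R_C^2)1_A]\to0$. Thus (7) gives
$$EZ_T-EZ_C=\mu-\hat\mu_0+o(\sqrt{L/n}). \tag{13}$$

Let $\mathcal F=\{\psi_{40M}(Q'-\hat Q):Q'\in\mathcal Q\}$, and let $f_0$ be the member obtained from $Q$. Write $V(f)$ for the variance (1) with $Z$ as the outcome and $f$ as the adjustment.

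In each arm, $Z-\psi_T(G)$ differs from the residual of that arm by at most $|u|+(|R_T|+|R_C|)1_A$, which is $o(1)$ in $L^2$. By (12), $E(\psi_T(G)-f_0(W))^2\le C\eta+o(1)$. Hence
$$\sqrt{V(f_0)}\le\sigma(Q)+C\sqrt\eta+o(1). \tag{14}$$

*Step 2: efficiency maximization.* Define $V'$ like $V$, with $Z'=\psi_{M^2}(Z)$ in place of $Z$. In each arm, $E|Z-Z'|\le EZ^2/M^2\le C/M^2$. Since $|f-f_0|\le80M$, expanding the variances gives
$$\sup_{f\in\mathcal F}\big|\{V(f)-V(f_0)\}-\{V'(f)-V'(f_0)\}\big|\le C/M.$$
On the second part of the sample, choose $\hat f\in\mathcal F$ to minimize the empirical version $V_n'$ of $V'$ to within $1/n$.

A set that is $\gamma$-shattered by $\mathcal F$ is $\gamma$-shattered by $\mathcal Q$. For fixed $\gamma>0$,
$$d(\gamma)\le D\max\{1,n/(L\gamma^2)\}=o(n),$$
so all such sets have size $o(n)$. We use Theorem 1 of Mendelson and Vershynin (2003). It states that a class bounded by one has $L^2$ covering number at most $(2/t)^{Cv}$ at radius $t\in(0,1)$, under any probability measure, where $v$ is the largest size of a $ct$-shattered set.

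For fixed $M$, the empirical entropy of $\mathcal F$ is therefore $o(n)$ at every fixed radius. The same holds for the bounded functions $Z'-f$ and $(Z'-f)^2$. Symmetrization and the finite maximal inequality give $E\sup_{\mathcal F}|V_n'-V'|\to0$. Since $L=o(n)$, the bounded differences inequality gives $\sup_{\mathcal F}|V_n'-V'|=o(1)$ except with probability $\delta/4$.

These bounds depend on neither $P$ nor $\hat Q$, so they persist if $M$ grows slowly enough. On this event, $V(\hat f)\le V(f_0)+o(1)$.

*Step 3: estimation.* Let $\hat\mu^\star$ be $\hat\mu_0$ plus the difference between the arm means of $Z-\hat f(W)$ on the third part. Given the first two parts, its bias is $o(\sqrt{L/n})$ by (13). Its variance is at most $V(\hat f)/\{(1-2\eta)n\}$, and its independent centered summands are bounded by $CT/n$. Bernstein's inequality and (14) give, except with probability $\delta/2$,
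$$|\hat\mu^\star-\mu|\le\{\sigma(Q)+C\sqrt\eta+o(1)\}\sqrt{2L/n}+CTL/n.$$
The last term equals $C\eta\sqrt{L/n}$. Choosing $\eta$ small in terms of $\epsilon$ completes the proof. □

**Proof of Corollary 1.** Let $\hat\mu_k$ be the estimator of Theorem 1 at the $k$th scale and level. Put $I_k=[\hat\mu_k-2a_k,\hat\mu_k+2a_k]$, or $I_k=\mathbb R$ if $a_k=\infty$. Take the smallest $\hat k$ for which $\bigcap_{l\ge\hat k}I_l$ is nonempty, and let $\check\mu$ be the point of this intersection nearest $\tilde\mu$. If there is no such $\hat k$, put $\check\mu=\tilde\mu$.

Let $P\in\mathcal P(\mathcal Q,2^k\sigma_0)$. With probability at least $1-\delta$, we have $|\hat\mu_l-\mu|\le a_l$ for all $l\ge k$. Then $\hat k\le k$, so $\check\mu\in I_k$ and $|\check\mu-\mu|\le3a_k$.

When $k=0$, on the same event the intersection contains every point within $c\sigma_0\sqrt{L/n}$ of $\mu$. Since $L\to\infty$, it contains $\tilde\mu$ with probability tending to one. □
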